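# A relaxed criterion can slow the inexact parallel splitting augmented Lagrangian method from order √κ to order κ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kou, Li and Wang relaxed the acceptance criterion of an inexact parallel splitting augmented Lagrangian method by adding a term that involves the constraint residual, and proved an ergodic $O(1/t)$ rate. We give lower bounds for their method in terms of a constant $\kappa$ that measures the size of the data.

For every relaxation factor $\gamma\in(1,2)$, we construct convex quadratic programs on which the method, with its projected correction, asymptotically needs order $\kappa$ iterations per digit. With either of two earlier, stricter criteria it needs only order $\sqrt\kappa$. This holds for almost every starting point outside two thin cones, and for any positive weight on the added term up to theirs. For small penalties, under a further bound on $\gamma$ that their experiments satisfy, the separation holds for both correction forms and almost every starting point. In these examples the stricter criteria produce chaotic step sizes that attain a Chebyshev rate exactly, and the added term removes the long steps.

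For monotone $L$-Lipschitz problems, we also show that the worst-case constant in their $O(1/t)$ bound has order $L^2$, whereas the earlier norm criterion guarantees order $L$.

**Keywords:** variational inequalities; prediction-correction methods; inexact criteria; lower bounds; Blaschke products

## 1 Introduction

We study the separable variational inequality of finding $(x^*,y^*)\in\Omega$ such that
$$\langle x-x^*,f(x^*)\rangle+\langle y-y^*,g(y^*)\rangle\ge0\quad\forall (x,y)\in\Omega,\tag{1}$$
where $\Omega=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$, the sets $\mathcal X,\mathcal Y$ are closed and convex, and $f,g$ are monotone.

He's parallel splitting augmented Lagrangian method [1] treats the two blocks simultaneously, using a positive definite penalty matrix $H$. Its inexact versions replace the $x$-subproblem by one projection step of length $1/r$, and increase $r$ from an initial value $r_0$ until the predictor $\hat x$ passes a test. The $y$-block is handled likewise, with $s$ and $s_0$. Write
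$$\Delta x=x-\hat x,\qquad \xi_x=f(x)-f(\hat x),\qquad \rho=Ax+By-b,$$
and let $\nu\in(0,1)$. Tao and Yuan [2] used the test
$$\|\xi_x+A^THA\Delta x\|\le\nu r\|\Delta x\|.\tag{N}$$
Two later tests belong to the family
$$\langle\Delta x,\xi_x\rangle+\|A\Delta x\|_H^2\le\nu r\|\Delta x\|^2+\theta\|A\Delta x-\tfrac12\rho\|_H^2,\qquad 0\le\theta\le\nu.\tag{C$_\theta$}$$
Zhang, Han and Yuan [3] used (C$_0$), and Kou, Li and Wang [4] introduced (C$_\nu$). Each test in the chain (N), (C$_0$), (C$_\theta$), (C$_\nu$) implies the next.

In [4] the relaxation is proposed as a way to save computation, and an ergodic $O(1/t)$ bound is proved along the lines of [5]. The order $1/t$ is optimal for first-order methods [6]. It remains to ask whether the constant can be improved, and whether accepting more predictors is at least harmless. We know of no earlier lower bound that separates these tests.

To answer both questions, we keep the algorithm of [4] and change only its test. Let $L$ be a Lipschitz constant of $f$ and $g$, and put
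$$\kappa=L+\|A^THA\|+\|B^THB\|+\|H^{-1}\|+r_0+s_0 .$$
The algorithm has a backtracking factor $\mu>1$, a relaxation factor $\gamma\in(0,2)$, and two correction forms. We prove the following.

1. Let $0<\theta\le\nu$ and $1<\gamma<\min\{2,\mu/(\mu-\nu)\}$. As the penalty tends to zero, there are one-variable quadratic programs on which (N) and (C$_0$) asymptotically need $\Theta(\sqrt\kappa)$ iterations per digit, while (C$_\theta$) needs $\Theta(\kappa)$. This holds for both forms and almost every starting point (Theorem 4.1).
2. For Form II, the same separation occurs for every fixed choice of algorithmic parameters with $0<\theta\le\nu$ and $\gamma\in(1,2)$, as the data grow. It holds for almost every starting point outside two cones of angle $O(\kappa^{-1/2})$ (Theorem 4.2).
3. On monotone problems, with the other data fixed, the worst-case ergodic error under (C$_\theta$) has order $L^2/t$ once $t\gtrsim L^2$. Under (N) it is $O(L/t)$ (Lemma 3.2 and Theorem 4.3).

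Chaotic acceleration has been studied for relaxed steepest descent and related gradient methods [7–9]. It is also known that arcsine-distributed inverse step sizes give the Chebyshev rate when they are supplied to a gradient method [10, 11]. In our examples the step-size rule of [4] generates this distribution by itself, as long as a stricter test is used. The ergodicity of inner functions, which we use to prove this, is classical [12]. Theorem 4.3 uses an orbit on which an adaptive step stays constant, a device applied to Polyak's step in [13].

Section 2 contains two lemmas on planar iterations. Section 3 states the method and the test problems, and Section 4 proves the lower bounds. Section 5 works out an instance with the parameter values of [4], and Section 6 concludes.

## 2 Preliminaries

We assume that $f$ and $g$ are monotone and $L$-Lipschitz on the whole space. Put $w=(x,y,\lambda)$, $\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^m$ and
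$$F(w)=\big(f(x)-A^T\lambda,\ g(y)-B^T\lambda,\ Ax+By-b\big).$$
We assume that the variational inequality for $F$ on $\mathcal W$ has a solution. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

**Lemma 2.1** *Let $M$ be a real $2\times2$ matrix with eigenvalues $e_1<e_2$ and eigenvectors $v_1,v_2$. Let $h=D/\Phi$ be a quotient of positive definite quadratic forms, with minimum $h_-$ and maximum $h_+$. Suppose that $\gamma>0$ and*
$$h(v_1)<\gamma e_1,\qquad h(v_2)>\gamma e_2.$$
*Then, for almost every $w^0$, the iteration $w^{k+1}=w^k-\gamma Mw^k/h(w^k)$ satisfies*
$$\|w^k\|^{1/k}\to q:=\frac{\sqrt{h_+}-\sqrt{h_-}}{\sqrt{h_+}+\sqrt{h_-}},\qquad \frac1t\sum_{k=0}^t\frac1{h(w^k)}\to\frac1{\sqrt{h_-h_+}}.$$

*Proof* We first compute the degree of $S(w)=h(w)w-\gamma Mw$. In the basis $v_1,v_2$, the image of the unit circle is the loop
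$$\big(g_1(t)\cos t,\ g_2(t)\sin t\big),\qquad g_i=h-\gamma e_i.$$
Here $g_1>g_2$ everywhere, $g_1<0$ where $\sin t=0$, and $g_2>0$ where $\cos t=0$. The loops with these three properties form a convex set, and none passes through the origin. One of them has $g_1=1-2\cos2t$ and $g_2=-1-2\cos 2t$, and equals $-(\cos3t,\sin3t)$. Hence $S$ has winding number $3$, and this number does not depend on the basis.

Now choose a real-linear coordinate $z\in\mathbb C$ in which $\Phi=|z|^2$ and $D=h_-(\operatorname{Re}z)^2+h_+(\operatorname{Im}z)^2$. The hypothesis gives $h_-<h_+$. For $|z|=1$ and $\omega=z^2$,
$$h=\frac{h_++h_-}2-\frac{h_+-h_-}4(\omega+\omega^{-1})=\frac{(\sqrt{h_+}+\sqrt{h_-})^2}{4}\,|1-q\omega|^2.\tag{2}$$
Since $Mz$ is a linear combination of $z$ and $\bar z$, there are $b_1,b_2\in\mathbb C$ such that
$$S(z)=-\frac{h_+-h_-}4\,z^{-1}(\omega-b_1)(\omega-b_2).$$
The winding number is $-1+2j$, where $j$ counts the $b_i$ in the open unit disc. Thus $|b_1|,|b_2|<1$. The direction $\omega=z/\bar z$ of the iterate therefore evolves under the Blaschke product
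$$T(\omega)=\omega\prod_{i=1}^2\frac{\omega-b_i}{1-\bar b_i\omega}.$$

For $n\ge1$, the mean of $T(\omega)^n$ on the circle is $T(0)^n=0$, so $T$ preserves Lebesgue measure. By the Schwarz lemma, the iterates $T^{\circ k}$ tend to zero locally uniformly in the disc. Every Fourier coefficient of $(T^{\circ k})^n$ thus tends to zero as $k\to\infty$. Hence $T$ is mixing, and in particular ergodic.

By (2), one iteration multiplies $|z|$ by
$$\frac{q\,|\omega-b_1|\,|\omega-b_2|}{|1-q\omega|^2}.$$
The logarithms of the three moduli have mean zero on the circle. Also, by (2), the mean of $1/h$ is $(h_-h_+)^{-1/2}$. Birkhoff's theorem gives both limits. □

**Lemma 2.2** *Let $C,U\ge1$ and $q_0\in(0,1)$. There is $C'$ such that the following holds for all small $\varepsilon>0$. Suppose that two real sequences satisfy*
$$|u_{k+1}-u_k|\le C\varepsilon(|u_k|+|v_k|),\qquad |v_{k+1}|\le C(|u_k|+|v_k|),$$
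*and that $|v_{k+1}|\le q_0|v_k|$ whenever $|v_k|\ge U|u_k|$. Then at least one of the following holds:*

(i) $\liminf|u_k|^{1/k}\ge1-C'\varepsilon$;

(ii) $|v_k|\ge U|u_k|$ *for all $k$, and* $|u_0|\le C'\varepsilon|v_0|$.

*Proof* Let $V=C(1+U)/q_0$, and suppose that $|v_k|\le V|u_k|$. Whether or not $|v_k|\ge U|u_k|$, we get $|v_{k+1}|\le q_0V|u_k|$. Moreover, for small $\varepsilon$,
$$|u_{k+1}|\ge(1-C(1+V)\varepsilon)|u_k|\ge q_0|u_k|.$$
So the cone $|v|\le V|u|$ is invariant, and (i) holds if $|v_k|<U|u_k|$ for some $k$.

Otherwise $|v_k|\le q_0^k|v_0|$ and $u_k\to0$. Summing the increments of $u_k$ gives $|u_0|\le2C\varepsilon|v_0|/(1-q_0)$. □

## 3 The method and the test problems

We state the algorithm of [4], omitting the iteration index where possible.

**Step 0** Choose $\nu\in(0,1)$, $\mu>1$, $\gamma\in(0,2)$, $H\succ0$, $0<r_0\le\|A^THA\|/\nu$, $0<s_0\le\|B^THB\|/\nu$, a point $w^0$, and one of the tests.

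**Step 1** (Prediction) At $w=w^k$, set $\hat\lambda=\lambda-H\rho$. Let $r$ be the first of $r_0,\mu r_0,\mu^2r_0,\dots$ for which
$$\hat x=P_{\mathcal X}\big[x-r^{-1}(f(x)-A^T\hat\lambda)\big]$$
passes the test. Obtain $s$ and $\hat y$ in the same way from $s_0,g,B,\mathcal Y$.

**Step 2** Stop if $\|w-\hat w\|\le\mathrm{tol}$.

**Step 3** (Correction) Set
$$d=(r\Delta x-\xi_x,\ s\Delta y-\xi_y,\ A\hat x+B\hat y-b),\qquad \phi=\langle w-\hat w,d\rangle,\qquad \alpha_k=\phi/\|d\|^2.$$
The next iterate is $w^+=w-\gamma\alpha_kd$ (Form I) or $w^+=P_{\mathcal W}[w-\gamma\alpha_kF(\hat w)]$ (Form II).

When discussing rates we take $\mathrm{tol}=0$, and a run that stops is continued as a constant sequence. Put
$$\Gamma_t=\sum_{k=0}^t\alpha_k,\qquad \hat w_t=\frac1{\Gamma_t}\sum_{k=0}^t\alpha_k\hat w^k,\qquad E_x=r\|\Delta x\|^2+\|A\Delta x-\tfrac12\rho\|_H^2,$$
and define $E_y$ similarly. The following facts use only that the accepted predictors pass (C$_\nu$), so they hold for all the tests.

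**Lemma 3.1** ([4], proof of Lemma 4.2, Corollary 4.1, Theorem 4.3) *For every solution $w^*$ and every $w'\in\mathcal W$,*
$$\phi\ge(1-\nu)(E_x+E_y)+\tfrac12\|\rho\|_H^2,\tag{3}$$
$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\gamma(2-\gamma)\alpha_k\phi,\tag{4}$$
$$\langle\hat w_t-w',F(w')\rangle\le\frac{\|w^0-w'\|^2}{2\gamma\Gamma_t}.\tag{5}$$

The next lemma supplies the upper bounds that our examples will match.

**Lemma 3.2** *With $C=C(\nu,\mu)$, every test gives $1/\alpha_k\le C(\kappa+L^2/\min\{r_0,s_0\})$. If the test is (N), or if $f$ and $g$ are gradients of convex functions, then $1/\alpha_k\le C\kappa$.*

*Proof* Every $r\ge(L+\|A^THA\|)/\nu$ passes (N), so $r\le C\kappa$, and likewise $s\le C\kappa$. Monotonicity gives $\|r\Delta x-\xi_x\|^2\le r^2\|\Delta x\|^2+\|\xi_x\|^2$. The last block of $d$ is $(\frac12\rho-A\Delta x)+(\frac12\rho-B\Delta y)$. Hence
$$\|d\|^2\le C\kappa(E_x+E_y)+\|\xi_x\|^2+\|\xi_y\|^2.$$
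In general, $\|\xi_x\|^2\le(L^2/r_0)E_x$. For a gradient, cocoercivity and the test give $\|\xi_x\|^2\le L\langle\Delta x,\xi_x\rangle\le LE_x$. Under (N), we have $\|A\Delta x\|_H^2\le r\|\Delta x\|^2$, and therefore
$$\|\xi_x\|^2\le2r^2\|\Delta x\|^2+2\|A^THA\|\,\|A\Delta x\|_H^2\le C\kappa E_x.$$
The same bounds hold for $\xi_y$. Now apply (3). □

We next define the test problems. Let $m=1$ and $H=\beta>0$. For $\tau,l>0$ and $K\ge0$, problem $\mathrm P(\tau,l,K)$ is
$$\min\Big\{\frac{\tau}{2l}(lx_1+Kx_2)^2:\ \sigma x_1+By=0,\ x\in\mathbb R\times\{0\},\ y\in\{0\}\Big\},$$
where $\sigma=\sqrt{\tau/\beta}$ and $B=\sqrt{\nu s_0/\beta}$. Thus $f$ is the gradient of the objective and $g=0$. The only primal-dual solution is $w^*=0$, and the restrictions in Step 0 hold when $\tau\ge\nu r_0$. For $K=0$ this is a quadratic program in one variable.

We start in the plane $\mathcal W$, and use Form II, or either form if $K=0$. The iterates then stay in $\mathcal W$, and the $y$-block always passes its test. Write $x$ for $x_1$, and put
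$$\eta=\frac1{\beta\tau},\qquad \zeta=\sqrt\eta\,\lambda,\qquad R=\frac r\tau,\qquad Q=R-l,\qquad p=(1+l)x-\zeta .$$
Then $\|w\|^2=x^2+\zeta^2/\eta$, and Step 1 gives
$$\Delta:=x-\hat x=p/R,\qquad \xi_x=\tau\Delta\,(l,K).$$
The test (C$_\theta$) becomes
$$(1+l-\nu R)\Delta^2\le\theta(\Delta-x/2)^2.\tag{6}$$
In Step 3 we have $\phi=\tau\Phi$ and $\|d\|^2=\tau^2D$, where
$$\Phi=Q\Delta^2+x\hat x,\qquad D=(Q^2+K^2)\Delta^2+\eta\hat x^2.$$
The iteration is therefore
$$x^+=x-aQ\Delta,\qquad \zeta^+=\zeta-a\eta\hat x,\qquad a=\gamma\tau\alpha_k=\gamma\Phi/D.\tag{7}$$
Substituting $\zeta=(1+l)x-R\Delta$ gives the identity
$$xQ\Delta+\zeta\hat x=\Phi+l\hat x^2.\tag{8}$$
For the accepted $R$, inequalities (3) and (4) give
$$\Phi\ge\tfrac{1-\nu}3(\Delta^2+x^2),\qquad \|w^+\|^2\le\|w\|^2-(2-\gamma)a\Phi.\tag{9}$$

For fixed $R$, let $M_R$ be the linear map $(x,\zeta)\mapsto(Q\Delta,\eta\hat x)$. Its eigenvalues are the roots of
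$$Re^2-\big((1+l)Q+\eta\big)e+\eta Q=0.\tag{10}$$
If $Q>0$, the eigenvector for a root $e$ has $(\Delta,\hat x)=(e,Q-e)$.

**Lemma 3.3** *Suppose that (N) or (C$_0$) is used. Let $R$ be the first trial value with $\nu R\ge\sqrt{(1+l)^2+K^2}$ or $\nu R\ge1+l$, respectively. Put $J=Q^2+K^2$ and*
$$\chi(e)=\frac{l(Q-e)^2+K^2e}{Q(e^2-e+Q)}.$$
*If (10) has real roots $e_1<e_2$ with $\chi(e_1)<\gamma-1<\chi(e_2)$, then for almost every $w^0\in\mathcal W$,*
$$\lim\|w^k\|^{1/k}=\left(\frac{J+\eta Q-\sqrt{\eta J(4Q-1)}}{J+\eta Q+\sqrt{\eta J(4Q-1)}}\right)^{1/2},\qquad \lim\frac{\Gamma_t}t=\frac1\tau\sqrt{\frac{4Q-1}{4\eta J}}.\tag{11}$$

*Proof* The stated $R$ is selected whenever $p\ne0$. When $p=0$, the update (7) does not depend on $R$. So the iteration is that of Lemma 2.1, with $M=M_R$ and $h=D/\Phi$. Since $Q>1$, the form $\Phi=Q\Delta^2+\Delta\hat x+\hat x^2$ is positive definite, and $e_1,e_2>0$.

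At an eigenvector with eigenvalue $e$, identity (8) gives $Q^2\Delta^2+\eta\hat x^2=e(\Phi+l\hat x^2)$. Hence $h=e(1+\chi(e))$ there, and Lemma 2.1 applies. Finally, $h_\pm$ are the roots of
$$\det(D-h\Phi)=(Q-\tfrac14)h^2-(J+\eta Q)h+\eta J,$$
which yields (11). □

## 4 Lower bounds

We call a run *accelerated* if the following limits exist and satisfy
$$1-\lim\|w^k\|^{1/k}\asymp\kappa^{-1/2},\qquad \lim\Gamma_t/t\asymp\kappa^{-1/2}.$$
We call it *slow* if $\alpha_k\asymp1/\kappa$ for all $k$ and
$$1-C/\kappa\le\liminf\|w^k\|^{1/k}\le\limsup\|w^k\|^{1/k}\le1-c/\kappa.$$
The constants do not depend on $w^0$ or on the parameter that drives $\kappa$ to infinity. In the proofs we write $Z=|x|+|\zeta|$.

### 4.1 Small penalty

**Theorem 4.1** *Fix $\nu\in(0,1)$, $\mu>1$, $r_0,s_0>0$, $\theta\in(0,\nu]$ and $1<\gamma<\min\{2,\mu/(\mu-\nu)\}$. There is a nonempty open set of pairs $(\tau,l)$ with the following property. For all sufficiently small $\beta$, problem $\mathrm P(\tau,l,0)$ has $\kappa\asymp1/\beta$, and for either correction form:*

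(a) *with (N) or (C$_0$), the run is accelerated for almost every $w^0\in\mathcal W$;*

(b) *with (C$_\theta$), the run is slow for every $w^0\in\mathcal W$ outside one line.*

*Proof* For an integer $j\ge0$, put $R_-=\mu^jr_0/\tau$ and $R_+=\mu R_-$. We require
$$\frac\theta4<1+l-\nu R_-<\theta\Big(1-\frac1{2\mu}\Big)^2,\tag{12}$$
$$\nu R_-\Big(1-\frac1\mu\Big)>1,\qquad \frac l{R_+-l}>\gamma-1,\qquad \tau>\nu r_0.\tag{13}$$
To meet these conditions, take a large number $R_-$ and choose $l$ by (12). The middle condition in (13) then holds, because its left side tends to $\nu/(\mu-\nu)>\gamma-1$ as $R_-\to\infty$. Next take $j$ large and set $\tau=\mu^jr_0/R_-$. For this $j$, the conditions are open in $(\tau,l)$. They imply
$$0<l<R_-,\qquad \nu R_-<1+l<\nu R_+.$$
As $\beta\to0$, we have $\eta\asymp\kappa\to\infty$.

(a) Both tests lead to $R=R_+$ in Lemma 3.3. By (10), $e_1\to Q$ and $e_2\to\infty$. Hence $\chi(e_1)\to0$ and $\chi(e_2)\to l/Q>\gamma-1$. Formula (11) gives the claim.

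(b) The selected $R$ is one of the finitely many trial values up to $R_+$. By (6), it is a function of $(x,\zeta)$ that does not depend on $\beta$. We claim that the accepted predictor satisfies
$$|\hat x|\ge cZ.\tag{14}$$

Suppose not. By compactness, for some $R$ there is a nonzero point with $\hat x=0$ that is a limit of points where $R$ is selected. At this point $\Delta=x\ne0$ and (6) holds, so $1+l-\nu R\le\theta/4$. By (12), this forces $R=R_+$. But then the trial $R_-$ has displacement $\mu x$, and the right inequality in (12) says that it satisfies (6) strictly. So $R_+$ is not selected near this point, a contradiction.

By (9) and (14), $\Phi\asymp Z^2$ and $D\asymp\eta Z^2$. Thus $a\asymp1/\eta$ and $\alpha_k\asymp1/\kappa$. Since $\|w\|\le Z$ for $\eta\ge1$, (9) gives the bound on the upper limit. From (7) we also get
$$|x^+-x|\le CZ/\eta,\qquad |\zeta^+|\le CZ.$$

At a nonzero point with $x=0$, the test reads $1+l-\nu R\le\theta$. By (12) and (13), $R_-$ passes strictly and all earlier trials fail strictly. So $R_-$ is selected whenever $|x/\zeta|$ is small. As $(x/\zeta,1/\eta)\to(0,0)$, formula (7) gives
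$$\zeta^+/\zeta\to1-\gamma(R_--l)/R_-\in(-1,1).$$
Hence there are $U\ge1$ and $q_0\in(0,1)$ such that, for large $\eta$, the inequality $|\zeta|\ge U|x|$ implies $R=R_-$ and $|\zeta^+|\le q_0|\zeta|$.

Apply Lemma 2.2 with $(u,v)=(x,\zeta)$ and $\varepsilon=1/\eta$. Alternative (i) is the required bound on the lower limit. In alternative (ii), $R_-$ is always selected. The smaller eigenvalue $e_1$ of $M_{R_-}$ tends to $R_--l$. So each iteration multiplies the coordinate along its eigenvector by $1-ae_1\ge1-C/\eta$. The required bound follows unless $w^0$ lies on the other eigenline. □

The restriction $\gamma<\mu/(\mu-\nu)$ is automatic when $\mu\le2\nu$, which is the case in both experiments of [4].

### 4.2 Fixed algorithmic parameters

The next example works by a different mechanism. Long steps now require $p$ to be near zero. Near that line the added term admits values $R<l$, for which the correction moves the iterate away from the line.

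**Theorem 4.2** *Fix $\nu\in(0,1)$, $\mu>1$, $r_0,s_0,\beta>0$, $\theta\in(0,\nu]$ and $\gamma\in(1,2)$, and use Form II. There are $l,K>0$ such that, for all sufficiently large $\tau$, problem $\mathrm P(\tau,l,K)$ has $\kappa\asymp\tau$, and:*

(a) *with (N) or (C$_0$), the run is accelerated for almost every $w^0\in\mathcal W$;*

(b) *with (C$_\theta$), the run is slow for every nonzero $w^0\in\mathcal W$ such that*
$$C\tau^{-1/2}|x^0|\le|\lambda^0|\le c\,\tau^{1/2}|x^0|.\tag{15}$$

*Proof* Choose $l>0$ with
$$\frac{\gamma}{1+\nu^2/\mu^2}<1+l<\gamma.\tag{16}$$
We take $K$ large first and then $\tau$ large, so that $\eta\asymp1/\tau\to0$.

(a) For fixed $K$, the value $R$ in Lemma 3.3 stays in a compact interval. Uniformly on this interval, as $\eta\to0$,
$$e_1\to0,\qquad e_2-e_*\to0,\qquad\text{where } e_*=(1+l)Q/R\in[1,1+l].$$
In particular, $\chi(e_1)\to l<\gamma-1$.

Under (C$_0$), we have $1<Q\le\mu(1+l)/\nu$, so $\chi(e_*)\ge cK^2$ with $c$ independent of $K$. Under (N), as $K\to\infty$, we have $Q\to\infty$, $e_*\to1+l$ and $\liminf K/Q\ge\nu/\mu$. By (16),
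$$\liminf\chi(e_*)\ge l+(1+l)\nu^2/\mu^2>\gamma-1.$$
So Lemma 3.3 applies to both tests when $K$ and then $\tau$ are large, and (11) gives the claim.

(b) Until $K$ is fixed below, the constants are independent of $K\ge1$. Put
$$C_1=2\mu\Big(1+\sqrt{(1+l)/\theta}\Big),\qquad \delta=\frac{l}{8C_1(1+l)},\qquad \mathcal S=\{w\ne0:|p|\ge\delta|\zeta|\}.$$
On $\mathcal S$ we have $|p|\asymp Z$.

*Estimates on $\mathcal S$.* For large $\tau$, the selected value satisfies $R\le\mu(1+l)/\nu$, so $|\Delta|\ge cZ$. If $R\ge l/2$, then $|\Delta|\le CZ$. If $R<l/2$, then (6) gives $|\Delta|\le\sqrt\theta\,|\Delta-x/2|$, and again $|\Delta|\le CZ$. Together with (9), this shows that
$$|\Delta|\asymp Z,\qquad \Phi\asymp Z^2,\qquad a\asymp K^{-2}.\tag{17}$$

We also have
$$|x|\le C_1|\Delta|.\tag{18}$$
Indeed, if the first trial $r_0/\tau$ is accepted, then $|\Delta|=\tau|p|/r_0\ge|x|$ for large $\tau$. Otherwise the preceding trial, whose displacement is $\mu\Delta$, failed. Thus $(1+l)\mu^2\Delta^2>\theta(\mu\Delta-x/2)^2$, which gives (18).

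*Invariance of $\mathcal S$.* By (7),
$$p^+=p-(1+l)aQ\Delta+a\eta\hat x.$$
If $|p|\ge2\delta|\zeta|$, then (17) gives
$$|p^+|-\delta|\zeta^+|\ge(\tfrac12-CK^{-2})|p|>0$$
for large $K$.

Suppose instead that $\delta|\zeta|\le|p|\le2\delta|\zeta|$. Then $(1+l)|x|\ge|\zeta|/2$, and (18) yields
$$R=|p|/|\Delta|\le C_1|p|/|x|\le l/2.$$
Hence $Q\le-l/2$. Since $\Delta$ has the sign of $p$,
$$|p^+|-\delta|\zeta^+|\ge a\big(\tfrac l2|\Delta|-2\eta|\hat x|\big)>0$$
for small $\eta$, by (18). Thus $\mathcal S$ is invariant.

*The rate.* If $U\ge2$ is a large constant and $|x|\ge U|\zeta|$, then $w\in\mathcal S$. In this region (8), (9) and (17) give
$$xQ\Delta\ge\Phi-|\zeta\hat x|\ge cx^2.$$
Therefore $cK^{-2}\le aQ\Delta/x\le CK^{-2}$. Now fix $K$ large enough for all the preceding steps and for $CK^{-2}\le1$. Then $|x^+|\le q_0|x|$ in this region, with $q_0<1$. Throughout $\mathcal S$,
$$|\zeta^+-\zeta|\le C\eta Z,\qquad |x^+|\le CZ.$$

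With suitable constants, (15) gives $C'\eta|x^0|<|\zeta^0|\le|x^0|/2$. So $w^0\in\mathcal S$, and alternative (ii) of Lemma 2.2 is excluded for $(u,v)=(\zeta,x)$ and $\varepsilon=\eta$. Alternative (i) gives the bound on the lower limit.

Finally, (17) gives $\alpha_k\asymp1/\tau$ and $a\Phi\ge cZ^2\ge c\eta\|w\|^2$. The bound on the upper limit follows from (9). □

**Remark 4.1** On a fixed problem $\mathrm P(\tau,l,K)$, the quantities $\|w-\hat w\|$ and $\|w\|$ are comparable. As $\mathrm{tol}\to0$, an accelerated run therefore stops after $\Theta(\sqrt\kappa\log(1/\mathrm{tol}))$ iterations, and a slow run after $\Theta(\kappa\log(1/\mathrm{tol}))$. Saved trials cannot make up the difference, since the stricter tests use $O(1)$ trials per iteration in Theorem 4.1 and $O(\log\kappa)$ in Theorem 4.2.

**Remark 4.2** The same separation holds for the ergodic error. Summing the multiplier updates gives $\sigma\hat x_t=(\lambda^0-\lambda^{t+1})/(\gamma\Gamma_t)$. At $w'=(0,0,-\lambda^0)$, the left side of (5) thus equals
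$$\frac{\lambda^0(\lambda^0-\lambda^{t+1})}{\gamma\Gamma_t}.$$
For large $t$, this has order $\kappa(\lambda^0)^2/t$ on a slow run and $\sqrt\kappa(\lambda^0)^2/t$ on an accelerated run. So, under the hypotheses of either theorem, (C$_\theta$) attains the worst order that Lemma 3.2 allows for convex programs.

### 4.3 Monotone problems

Let $\delta_0$ be the distance from $w^0$ to the solution set, and define
$$G_t=\sup\{\langle\hat w_t-w,F(w)\rangle:\ w\in\mathcal W,\ \|w-w^0\|\le2\delta_0\}.$$
With $A,B,H$ and the other parameters fixed, (5) and Lemma 3.2 give $G_t=O(L^2\delta_0^2/t)$ under (C$_\theta$), and $G_t=O(L\delta_0^2/t)$ under (N). The first bound is sharp.

**Theorem 4.3** *Fix $\nu\in(0,1)$, $\mu>1$, $r_0,s_0,\beta>0$, $\theta\in[0,\nu]$ and $\gamma\in(0,2)$. Suppose that $L^2\ge8r_0^2/(\gamma(2-\gamma))$. There is a linear monotone $L$-Lipschitz problem, with $H=\beta$ and $A,B$ independent of $L$, and a starting point with $\delta_0>0$, for which either correction form with (C$_\theta$) gives*
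$$G_t\ge\frac{L^2\delta_0^2}{4r_0(t+1)}\qquad\text{whenever } t+1\ge2+L^2/r_0^2.$$

*Proof* Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$. Take $\mathcal X=\mathbb C^2\times\{0\}$, $\mathcal Y=\{0\}$, $b=0$, $g=0$, $B=\sqrt{\nu s_0/\beta}$, and
$$f(z_1,z_2,x_5)=(iLz_1,ir_0z_2,0),\qquad Ax=\sqrt{\nu r_0/\beta}\;x_5.$$
Start in $\mathcal W$ with $\lambda^0=0$, so that $\delta_0=\|w^0\|$. At every iteration $\rho=0$, $\lambda=0$, $A\Delta x=0$ and $\langle\Delta x,\xi_x\rangle=0$. Hence $r=r_0$, and both forms move along $-f(\hat x)$.

With $m_1=L/r_0$ and $m_2=1$, the iteration is
$$z_j^+=(1-am_j^2-iam_j)z_j,\qquad a=\gamma r_0\alpha_k=\gamma\frac{\sum_j m_j^2|z_j|^2}{\sum_j m_j^2(1+m_j^2)|z_j|^2}.$$
As $|z_1/z_2|$ varies, $a$ takes every value strictly between $\gamma/(1+m_1^2)$ and $\gamma/2$. By the assumption on $L$, this interval contains $a_*=2/(2+m_1^2)\le1/5$. Choose $w^0$ so that $a=a_*$.

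Both multipliers then have squared modulus $1-2a_*+2a_*^2$. So $|z_1/z_2|$ is constant, and $a=a_*$ at every iteration. It follows that
$$\gamma\Gamma_t=(t+1)a_*/r_0,\qquad \|w^{t+1}\|^2\le\exp(-a_*(t+1))\,\delta_0^2.$$
For $t+1\ge2/a_*$, we obtain $\|w^{t+1}\|\le\delta_0/2$.

Restrict the supremum in $G_t$ to $w=(x,0,0)$ with $\|x\|\le\delta_0$. Since $f$ is linear and skew,
$$G_t\ge\delta_0\|f(\hat x_t)\|=\frac{\delta_0\|w^0-w^{t+1}\|}{\gamma\Gamma_t}\ge\frac{r_0\delta_0^2}{2a_*(t+1)}\ge\frac{L^2\delta_0^2}{4r_0(t+1)}.\qquad\square$$

This loss occurs already at $\theta=0$, so it comes from replacing the norm in (N) by an inner product. The loss in Theorems 4.1 and 4.2 comes from the term added in [4].

## 5 A numerical instance

We take the values used in Section 5.1 of [4]:
$$\nu=0.95,\quad \mu=1.8,\quad \gamma=1.2,\quad \beta=0.0002,\quad r_0=s_0=1.$$
Consider $\mathrm P(1,0.31,0)$, which minimizes $0.155x^2$ subject to $\sqrt{5000}\,x=0$. Here $\eta=5000$. The figures below come from the formulas of Section 3, without simulation.

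Under (N) or (C$_0$), we have $R=1.8$ and $Q=1.49$. The roots of (10) are approximately $1.490$ and $2777.4$, so $\chi(e_1)<10^{-6}$ and $\chi(e_2)>0.207$. Lemma 3.3 gives $\|w^k\|^{1/k}\to0.96899\ldots$ for almost every start.

Under (C$_\nu$), the trial $R=1$ fails exactly when $0.36p^2>0.95(p-x/2)^2$. With $u=\Delta/x$, there are two cases:

- $R=1$, $Q=0.69$, and $u<0.31$ or $u>1.3$;
- $R=1.8$, $Q=1.49$, and $0<u<0.723$.

In both cases $\iota:=\eta\hat x^2/D\in[0.99,1]$, and
$$a\eta=1.2\,\iota\,\frac{\Phi}{\hat x^2},\qquad \frac\Phi{\hat x^2}=\frac{Qu^2}{(1-u)^2}+\frac1{1-u}.$$

Suppose that $|\zeta|\le8|x|$, so that $|u|\le9.31$. The quantity $Qu\Phi/\hat x^2$ is nonpositive for $u\le0$. It increases on $(0,1)$, and is below $15$ at the right endpoint of each case. For $u>1.3$ it is at most $Q^2u^3/(u-1)^2<12$. Hence
$$x^+/x\ge1-1.2\cdot15/5000=0.9964.$$
Moreover,
$$\zeta^+/x=(1-\iota)\zeta/x+\iota\,\Xi,\qquad \Xi=0.11-Ru-\frac{1.2Qu^2}{1-u}.$$
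For $R=1.8$ we have $|\Xi|<4.8$. For $R=1$ we have $\Xi=0.938-0.172u+0.828/(u-1)$, so $|\Xi|\le5.3$. Thus $|\zeta^+|\le5.4|x|\le8|x^+|$, and the cone $|\zeta|\le 8|x|$ is invariant.

Outside this cone, $R=1$, $a\le1.2/5000$ and $0<e_1<1$. The eigenvector argument in Theorem 4.1 therefore gives $\liminf\|w^k\|^{1/k}\ge0.9964$ for every start outside one line.

| Test | Asymptotic factor, almost every start | Iterations per decimal digit |
|---|---|---|
| (N) or (C$_0$) | $0.96899\ldots$ | about $73$ |
| (C$_\nu$) | at least $0.9964$ | at least $638$ |

## 6 Conclusions

The constant in the $O(1/t)$ bound of [4] has worst-case order $L^2$ on monotone problems. For $\gamma\in(1,2)$, it has worst-case order $\kappa$ on convex programs. In our quadratic examples, the term added to the criterion raises the asymptotic iteration count from order $\sqrt\kappa$ to order $\kappa$, and every smaller positive weight suffers the same loss on some problem.

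These results do not say that the relaxed criterion is always slower, or that the stricter criteria accelerate on general problems. Whether the almost-everywhere separation persists on an open set of higher-dimensional problems is left open.
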